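# Uniformly most powerful online multiple testing with e-values

Claude

*Autonomous unpublished manuscript*

## Abstract

An investigator who examines hypotheses one after another must rule on each before seeing the next, often without knowing how the tests depend on one another. The e-LOND algorithm of Xu and Ramdas controls the false discovery rate (FDR) in this situation, and several improvements of it are known. We show that within two natural classes there is a best one. Our algorithm, W-LOND, uses one uniform random variable, keeps the error guarantee of e-LOND, and makes every discovery that e-LOND makes. Among all procedures with the last two properties, it maximizes the expected number of discoveries on every sequence of e-values and at every time. The gain is unbounded. On some streams with $k$ nonzero e-values, W-LOND makes about $k/(2\log k)$ discoveries in expectation, the randomized U-LOND algorithm makes fewer than two, and the recent closed and donation e-LOND algorithms make none. The same construction also strictly improves these last two algorithms at the same FDR level.

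## 1 Introduction

In a long series of experiments, evidence may come as many moderately strong results with no overwhelming one. Online procedures have difficulty with such streams, because their test levels rise only after discoveries have been made. We ask how many discoveries can be extracted from a stream when nothing is known about dependence.

Hypotheses $H_1,H_2,\dots$ arrive in order, up to a horizon $n\in\mathbb N\cup\{\infty\}$. An unknown set $\mathcal H_0$ indexes the true nulls. Each $H_t$ comes with an *e-value* $E_t\in[0,\infty)$, meaning that
$$\mathbb E[E_t]\le 1\quad\text{for }t\in\mathcal H_0. \tag{1}$$
A guarantee holds *under arbitrary dependence* if it holds for every $\mathcal H_0$ and every joint law satisfying (1).

A *procedure* decides irrevocably whether to reject $H_t$, using $E_1,\dots,E_t$ and a random seed that is independent of the whole sequence $(E_t)$. Its discoveries up to time $t$ form the set $\mathcal R_t\subseteq[t]$, with $\mathcal R_0=\emptyset$. Write
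$$\mathrm{FDP}_S(\mathcal R)=\frac{|\mathcal R\cap S|}{|\mathcal R|\vee1},\qquad \mathrm{FDP}=\mathrm{FDP}_{\mathcal H_0},$$
$$\mathrm{FDR}(\mathcal R_t)=\mathbb E[\mathrm{FDP}(\mathcal R_t)],\qquad \mathrm{SupFDR}=\mathbb E\Big[\sup_t\mathrm{FDP}(\mathcal R_t)\Big].$$

Fix a level $\alpha\in(0,1)$ and a *discount sequence* $(\gamma_t)$ of positive numbers with $\sum_t\gamma_t\le1$. We call
$$x_t=\alpha\gamma_tE_t$$
the *score* of $H_t$. Let $\ell_j=\sum_{i=1}^j1/i$, with $\ell_0=0$.

**Comparing procedures.** For a deterministic sequence $e$ of e-values, $\mathbb E_e$ denotes expectation over the seed alone. A procedure $\mathcal R$ *contains* $\mathcal R'$ if $\mathcal R_t\supseteq\mathcal R_t'$ almost surely for all $e$ and $t$. It *strictly contains* $\mathcal R'$ if, in addition, the inclusion is proper with positive probability for some $e$ and $t$. It is *at least as powerful* as $\mathcal R'$ if $\mathbb E_e|\mathcal R_t|\ge\mathbb E_e|\mathcal R'_t|$ for all $e$ and $t$.

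**Our contributions.** The main theorem of Xu and Ramdas (2024) states that e-LOND controls the FDR under arbitrary dependence and dominates the earlier r-LOND algorithms. We strengthen it in three ways.

1. *An unbounded gain with the same error guarantee.* W-LOND controls the SupFDR, and contains both e-LOND and U-LOND with a common seed. If $k$ hypotheses have scores of at least $1/k$, it discovers at least $(k+1)/(2\ell_k)$ of them in expectation (Theorem 1).

2. *Optimality on every sequence.* W-LOND is at least as powerful as every procedure that contains e-LOND and retains its FDR bound $\alpha\sum_{i\in\mathcal H_0}\gamma_i$. It is also at least as powerful as every FDR-controlling rule that depends only on the scores (Theorem 2). Without the requirement of containing e-LOND, an explicit family of W-LOND algorithms is a minimal complete class for that bound (Theorem 3).

3. *Improvements of closed and donation e-LOND.* These algorithms of Xu, Fischer and Ramdas (2026) reallocate the weights of non-null hypotheses, so in general they lie outside the classes above. For each, we give a procedure with SupFDR at most $\alpha$ that contains it, again with an unbounded gain (Theorem 4).

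**Outline.** Section 2 introduces W-LOND and states its optimality. Section 3 treats closed and donation e-LOND, and Section 4 compares the methods on two streams. Related work is in Section 5, proofs are in Section 6, and Section 7 concludes. Appendix A considers competitors that contain e-LOND and are only required to have FDR at most $\alpha$. That class need not have a most powerful member, but W-LOND is asymptotically optimal in it on sparse streams.

## 2 W-LOND: FDR control via water-filling

### 2.1 Prior work: the e-LOND and U-LOND algorithms

In terms of scores, e-LOND rejects $H_t$ when $x_t(|\mathcal R_{t-1}|+1)\ge1$.

**Fact 1** (Xu and Ramdas, 2024, Theorem 1 and its proof). *Under arbitrary dependence, e-LOND satisfies*
$$\mathrm{FDR}(\mathcal R_t)\le\alpha\sum_{i\in\mathcal H_0}\gamma_i\quad\text{for all }t. \tag{2}$$

Fischer, Xu and Ramdas (2024) proved the same bound for its SupFDR.

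Xu and Ramdas also proposed U-LOND, which divides the test levels by uniform variables $U_t$, taken either all equal or independent. We compare with its stronger reading, in which it counts its own past discoveries and rejects $H_t$ when
$$x_t(|\mathcal R_{t-1}|+1)\ge U_t. \tag{3}$$

The validity of these algorithms rests on an inequality that holds for any procedure. If $i\in\mathcal R_t$, then $|\mathcal R_t|\ge|\mathcal R_{i-1}|+1$, so
$$\sup_t\mathrm{FDP}(\mathcal R_t)\le\sum_{i\in\mathcal H_0}\frac{\mathbf 1\{i\in\mathcal R_i\}}{|\mathcal R_{i-1}|+1}. \tag{4}$$
Define the *cost* of the $t$th decision on the sequence $e$ by
$$c_t(e)=\mathbb E_e\left[\frac{\mathbf 1\{t\in\mathcal R_t\}}{|\mathcal R_{t-1}|+1}\right].$$
By (1) and (4), the bound (2) holds whenever no cost exceeds its score.

### 2.2 The W-LOND algorithm

A rejection is cheapest for the seeds that have already produced the most discoveries. W-LOND therefore tracks the number of discoveries it would have made under every seed, and spends each score on the cheapest seeds first.

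Define $q_1,q_2,\ldots\in[0,1]$ recursively by
$$N_{t-1}(u)=\#\{i<t:q_i\ge u\},\qquad \Phi_t(u)=\int_0^u\frac{dv}{N_{t-1}(v)+1},$$
$$q_t=\max\{u\in[0,1]:\Phi_t(u)\le x_t\}. \tag{5}$$
Draw a single $U$, uniform on $(0,1]$. *W-LOND rejects $H_t$ when $U\le q_t$.* Equivalently, it rejects when $E_t\ge1/\alpha_t^{\mathrm W}$, where
$$\alpha_t^{\mathrm W}=\frac{\alpha\gamma_t}{\Phi_t(U)}.$$

The numbers $q_t$ do not depend on $U$. They are the rejection probabilities given the e-values, and $|\mathcal R_t^{\mathrm W}|=N_t(U)$. The function $\Phi_t$ is continuous and piecewise linear, with slopes in $[1/t,1]$. Hence one pass through the sorted list of earlier $q_i$ computes $q_t$ in $O(t)$ operations.

**Theorem 1.**

*(i) Under arbitrary dependence, W-LOND has $\mathrm{SupFDR}\le\alpha\sum_{i\in\mathcal H_0}\gamma_i\le\alpha$.*

*(ii) W-LOND contains e-LOND and U-LOND with $U_t\equiv U$. Both containments are strict if $n\ge2$.*

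*(iii) Let $b>0$. If the scores at times $t_1<t_2<\cdots$ are all at least $b$, then $q_{t_j}\ge1\wedge(jb/\ell_j)$ for every $j$.*

The proof is in Section 6.1. By (iii), if $k$ hypotheses have scores of at least $c/k$ for some $c\in(0,1]$, the expected number of them discovered is at least
$$c\,w_k,\qquad\text{where }w_k=\frac{k+1}{2\ell_k}. \tag{6}$$
These may be any $k$ hypotheses, so (6) also bounds the number of true discoveries from below. Once $jb\ge\ell_j$, part (iii) gives a rejection for every value of the seed.

The improvement carries over to p-values. Let $\beta_t(r)=\int_{[0,r]}y\,d\nu_t(y)$ for probability measures $\nu_t$ on $[0,\infty)$. The Ur-LOND algorithm of Xu and Ramdas (2024), run with a common seed, rejects when $P_t\le\alpha\gamma_t\beta_t((|\mathcal R_{t-1}|+1)/U)$. The r-LOND algorithm is the same rule with $U$ replaced by 1.

**Corollary 1.** *Suppose that $\mathbb P(P_t\le s)\le s$ for all $s\ge0$ and $t\in\mathcal H_0$, with any dependence among the $P_t$. Run W-LOND on the scores*
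$$x_t=\sup\{s\in(0,1]:P_t\le\alpha\gamma_t\beta_t(1/s)\},\qquad\sup\emptyset=0.$$
*The result has SupFDR at most $\alpha$ and contains r-LOND and Ur-LOND.*

### 2.3 W-LOND is uniformly most powerful

A *score rule* is a single map from scores and seed to online decisions that does not otherwise depend on $\alpha$ or $(\gamma_t)$. It is *valid* if, for every choice of $\alpha$ and $(\gamma_t)$, it has $\mathrm{FDR}(\mathcal R_t)\le\alpha$ for all $t$ under arbitrary dependence. The e-LOND, U-LOND and W-LOND algorithms are valid score rules. We can now state the central result.

**Theorem 2.** *Suppose that a procedure $\mathcal R$ satisfies at least one of the following conditions.*

*(a) It contains e-LOND and satisfies (2) under arbitrary dependence.*

*(b) It is given by a valid score rule.*

*Then, for every sequence $e$, every $t$, and every nondecreasing convex function $\psi$,*
$$\mathbb E_e\,\psi(|\mathcal R_t|)\le\mathbb E_e\,\psi(|\mathcal R_t^{\mathrm W}|).$$
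*In particular, $\mathbb E_e|\mathcal R_t|\le q_1+\dots+q_t$.*

W-LOND satisfies both (a) and (b), so the bound is attained in both classes. Even a competitor designed for one particular sequence and one particular time cannot beat it there. Integrating over $e$ gives the same comparison under every joint law of the e-values. The optimal rejection probabilities are unique: a procedure with $\mathbb E_e|\mathcal R_t|=q_1+\dots+q_t$ for all $t$ must reject $H_t$ with probability $q_t$.

We can also remove the requirement of containing e-LOND. For a deterministic sequence $\mu=(\mu_t)$ in $[0,1]$, let W-LOND$(\mu)$ be W-LOND applied to the e-values $1-\mu_t+\mu_tE_t$. It satisfies (2) by Theorem 1.

**Theorem 3.** *For every procedure that satisfies (2) under arbitrary dependence, some W-LOND$(\mu)$ is at least as powerful. If W-LOND$(\mu')$ is at least as powerful as W-LOND$(\mu)$, then $\mu'=\mu$.*

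Theorems 2 and 3 are proved in Sections 6.2 and 6.3.

## 3 More power for closed and donation e-LOND

We first recall the two algorithms of Xu, Fischer and Ramdas (2026, Sections 2.1 and 2.2), in our notation.

*Closed e-LOND* assigns to each finite set $S$ the e-value $E_S=\sum_{i\in S}\gamma_{|S\cap[i]|}E_i$. It rejects $H_t$ when
$$\mathrm{FDP}_S(\mathcal R_{t-1}\cup\{t\})\le\alpha E_S\quad\text{for all }S\subseteq[t]. \tag{7}$$
Whenever we discuss it, we assume that $(\gamma_t)$ is nonincreasing.

*Donation e-LOND* rejects $H_t$ when, with $r=|\mathcal R_{t-1}|+1$,
$$x_t+\sum_{i<t}\min\left\{x_i-\frac{\mathbf 1\{i\in\mathcal R_{t-1}\}}{r},\ \alpha\gamma_i\right\}\ge\frac1r. \tag{8}$$

**Fact 2** (Xu, Fischer and Ramdas, 2026, Theorems 2 and 8). *Both algorithms have SupFDR at most $\alpha$ under arbitrary dependence, and both contain e-LOND.*

Each algorithm uses only part of the score of a hypothesis that it does not reject. We pass a part that it does not need to W-LOND. Let
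$$\rho_r=\sup_{r\le s<n}\Big(1-\frac{\gamma_{s+1}}{\gamma_s}\Big),$$
with $\sup\emptyset=0$, and define the *residual scores*
$$y_t^{\mathrm{cl}}=\min_{r\le t}\,(\alpha\gamma_rE_t-\rho_r)_+,\qquad y_t^{\mathrm{don}}=(x_t-\alpha\gamma_t)_+.$$
For uniform weights on $[n]$, we have $y_t^{\mathrm{cl}}=x_t$. For $\gamma_t=1/(t(t+1))$ and $n=\infty$, we have $\rho_r=2/(r+2)$. Since $\gamma_r$ decreases and $\rho_r/\gamma_r$ increases, this gives $y_t^{\mathrm{cl}}=(x_t-2/(t+2))_+$.

*W-closed e-LOND* runs closed e-LOND unchanged as a base algorithm. It applies (5) with score 1 when the base algorithm rejects $H_t$ and score $y_t^{\mathrm{cl}}$ otherwise, and it rejects when $U\le q_t$. *W-donation e-LOND* is defined in the same way from donation e-LOND and $y_t^{\mathrm{don}}$.

**Theorem 4.** *Under arbitrary dependence, W-closed and W-donation e-LOND have SupFDR at most $\alpha$. Each contains its base algorithm. The containment is strict for donation e-LOND, and it is strict for closed e-LOND if $\rho_1<1$. Theorem 1(iii) and (6) hold for both procedures, with residual scores in place of scores.*

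The proof is in Section 6.4.

## 4 Two worked examples

Let $k\ge2$. Each of the following streams has $k$ scores equal to $1/k$ and no other nonzero scores.

**Stream A.** Take $n=k$, $\gamma_t=1/k$, and $E_t=1/\alpha$ for all $t$.

**Stream B.** Take $n=\infty$, $\gamma_t=1/(t(t+1))$, and $x_t=\mathbf 1\{4k<t\le5k\}/k$.

The expected numbers of discoveries are as follows. For $k=10^4$, we have $w_k>500$.

| Procedure | Stream A | Stream B |
|---|---|---|
| e-LOND | $0$ | $0$ |
| Closed e-LOND | $0$ | $0$ |
| Donation e-LOND | $0$ | $0$ |
| U-LOND, common seed | $1$ | $1$ |
| U-LOND, independent seeds | $<1.72$ | $<1.72$ |
| **W-LOND** | $\ge w_k$ | $\ge w_k$ |
| **W-closed e-LOND** | $\ge w_k$ | $\ge w_k/2$ |
| **W-donation e-LOND** | $\ge(1-\alpha)w_k$ | $\ge w_k/2$ |

For the first three rows, it suffices to rule out a first rejection.

- e-LOND needs a score of at least 1.
- In Stream A, (7) fails for $S=\{t\}$. In Stream B, it fails for $S=\{t\}$ when $x_t=0$. Otherwise it fails for $S=[4k]\cup\{t\}$, since $\alpha E_S=\gamma_{4k+1}/(k\gamma_t)\le25/(16k)<1$.
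- The left side of (8) is at most $(1+\alpha(k-1))/k<1$ in Stream A, and at most $1/k+1/(4k+1)<1$ in Stream B.

With a common seed, U-LOND rejects all $k$ hypotheses if $U\le1/k$, and none otherwise. With independent seeds, each nonzero score multiplies $\mathbb E_e[|\mathcal R_t|+1]$ by $1+1/k$, so the expected count is $(1+1/k)^k-1$.

The last three rows follow from (6). In Stream A the residual scores are $1/k$ and $(1-\alpha)/k$. In Stream B both are at least $1/(2k)$ at the $k$ nonzero positions.

## 5 Related work

**Online multiple testing.** The problem originates with Foster and Stine (2008). LOND and r-LOND were developed by Javanmard and Montanari (2015) and Zrnic, Ramdas and Jordan (2021). The closest papers to this one are Xu and Ramdas (2024), from which we take (4) and the use of a common seed, and Xu, Fischer and Ramdas (2026). The latter also describes a second closure and a randomized donation algorithm, which Theorem 4 does not address. Other improvements change the problem. Online e-BH (Fischer, Xu and Ramdas, 2024) may reject earlier hypotheses later, de Heide (2026) lets their evidence keep evolving, and Kuang, Gang and Xia (2026) work with e-values that are valid conditionally on the past.

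**E-values and randomization.** Offline, Wang and Ramdas (2022) introduced e-BH, and Xu and Ramdas (2023) improved it by randomization. Bai and Ramdas (2026, Section 4.2) describe randomized offline rules through the expected share of the FDP charged to each hypothesis, which is the counterpart of our cost. For optimality questions, see also Bose and Bartroff (2026) and the offline complete class theorems of Sun and Wang (2026). Lemma 2 below is a one-dimensional instance of the duality behind the characterization of e-merging functions by Wang (2025). The name water-filling is borrowed from greedy allocation rules in online matching, such as that of Kalyanasundaram and Pruhs (2000). To our knowledge, the rule (5) and its optimality on every sequence are new.

## 6 Omitted proofs

We use four elementary properties of (5).

**(P1)** The cost of W-LOND at time $t$ is $\Phi_t(q_t)$. It is at most $x_t$, with equality if $q_t<1$.

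**(P2)** Increasing any scores cannot decrease any $q_t$. This follows by induction, since larger $q_1,\dots,q_{t-1}$ give a larger $N_{t-1}$ and a smaller $\Phi_t$.

**(P3)** A zero score gives $q_t=0$, and deleting it does not affect the other $q_i$. A score of at least 1 gives $q_t=1$.

**(P4)** Since $\ell_{N_s(u)}-\ell_{N_{s-1}(u)}=\mathbf 1\{u\le q_s\}/(N_{s-1}(u)+1)$, we have
$$\sum_{s\le t}\Phi_s(q_s)=\int_0^1\ell_{N_t(u)}\,du.$$

### 6.1 Proof of Theorem 1 and Corollary 1

*Part (i).* Condition on the e-values, which are independent of $U$. Then
$$\mathrm{SupFDR}\le\sum_{i\in\mathcal H_0}\mathbb E[\Phi_i(q_i)]\le\sum_{i\in\mathcal H_0}\mathbb E[x_i]\le\alpha\sum_{i\in\mathcal H_0}\gamma_i.$$
The three inequalities follow from (4), (P1) and (1), respectively.

*Part (ii).* Let $\mathcal R$ be any procedure that rejects $H_t$ only if $x_t(|\mathcal R_{t-1}|+1)\ge U$. This covers both e-LOND and (3) with $U_t\equiv U$. Suppose inductively that $\mathcal R_{t-1}\subseteq\mathcal R^{\mathrm W}_{t-1}$. If $t\in\mathcal R_t$, then, because $N_{t-1}$ is nonincreasing,
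$$\Phi_t(U)\le\frac{U}{N_{t-1}(U)+1}\le\frac U{|\mathcal R_{t-1}|+1}\le x_t.$$
Hence $t\in\mathcal R_t^{\mathrm W}$.

For strictness, the scores $(1/2,1/2)$ give $(q_1,q_2)=(1/2,3/4)$. When $U\in(1/2,3/4]$, W-LOND rejects $H_2$ and the other two algorithms reject neither hypothesis.

*Part (iii).* By (P2) and (P3), it suffices to treat an infinite sequence of scores all equal to $b$. Since $\Phi_{j+1}\le\Phi_j$, the sequence $(q_j)$ is then nondecreasing. If $q_j<1$, then (P1) and (P4) give
$$jb=\int_0^1\ell_{N_j(u)}\,du\le q_j\ell_j,$$
because $N_j\le j$ and $N_j$ vanishes above $q_j$. This proves (iii).

For later use we record an upper bound for the same constant sequence. For any $m\ge1$, we have $N_{j+m-1}\ge m$ on $[0,q_j]$. Hence (P1) and (P4) give
$$q_j\le\frac{(j+m-1)b}{\ell_m}. \tag{9}$$

*Corollary 1.* For $t\in\mathcal H_0$,
$$\mathbb E[x_t]\le\int_0^1\mathbb P\big(P_t\le\alpha\gamma_t\beta_t(1/s)\big)\,ds\le\alpha\gamma_t\int\!\!\int_0^\infty y\,\mathbf 1\{sy\le1\}\,ds\,d\nu_t(y)\le\alpha\gamma_t.$$
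Thus $x_t/(\alpha\gamma_t)$ is an e-value, and (i) applies. A rejection by r-LOND or Ur-LOND implies $x_t\ge U/(|\mathcal R_{t-1}|+1)$, so the proof of (ii) gives containment. ∎

### 6.2 Proof of Theorem 2

The main step compares W-LOND with arbitrary random decisions whose costs are at most the scores. These decisions need not be made online.

For $\psi:\{0,1,2,\dots\}\to\mathbb R$, put
$$s_\psi(r)=(r+1)\big(\psi(r+1)-\psi(r)\big).$$
Let $\mathcal C$ be the set of $\psi$ for which $s_\psi$ is nonnegative and nondecreasing. These are the nondecreasing convex functions of $\ell_r$, and they include all nondecreasing convex functions of $r$. We use the larger class because the induction below preserves it.

**Lemma 1.** *Fix $x_1,\dots,x_T\in[0,\infty)$, and define $q_t$ and $N_t$ by (5). Let $D_1,\dots,D_T$ be $\{0,1\}$-valued random variables with partial sums $K_t$, where $K_0=0$. Suppose that*
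$$\mathbb E\left[\frac{D_t}{K_{t-1}+1}\right]\le x_t\quad\text{for all }t\le T.$$
*Then $\mathbb E\,\psi(K_t)\le\mathbb E\,\psi(N_t(U))$ for all $t\le T$ and all $\psi\in\mathcal C$.*

*Proof.* We use induction on $t$, for all $\psi\in\mathcal C$ at once. The case $t=0$ is trivial.

Fix $t\ge1$ and $\psi\in\mathcal C$, and write $s=s_\psi$. Set $\lambda=0$ if $q_t=1$, and $\lambda=s(N_{t-1}(q_t))$ otherwise. Then $\lambda\ge0$, and (P1) gives $\lambda\Phi_t(q_t)=\lambda x_t$. Since $s$ is nonnegative and nondecreasing while $N_{t-1}$ is nonincreasing, for $u\in(0,1]$ we have
$$s(N_{t-1}(u))\ge\lambda\ \text{ if }u\le q_t,\qquad s(N_{t-1}(u))\le\lambda\ \text{ if }u>q_t. \tag{10}$$

Define
$$\tilde\psi(r)=\psi(r)+\frac{(s(r)-\lambda)_+}{r+1}.$$
Direct calculation gives
$$s_{\tilde\psi}(r)=\big(s(r)\wedge\lambda\big)+\frac{r+1}{r+2}\,\big(s(r+1)-\lambda\big)_+.$$
Both terms are nonnegative and nondecreasing in $r$, so $\tilde\psi\in\mathcal C$.

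For $d\in\{0,1\}$,
$$\psi(r+d)=\psi(r)+\frac{d\,s(r)}{r+1}\le\tilde\psi(r)+\frac{\lambda d}{r+1}. \tag{11}$$
Equality holds if $d=1$ and $s(r)\ge\lambda$, or if $d=0$ and $s(r)\le\lambda$. Therefore
$$\begin{aligned}
\mathbb E\,\psi(K_t)&\overset{(a)}\le\mathbb E\,\tilde\psi(K_{t-1})+\lambda x_t\\
&\overset{(b)}\le\mathbb E\,\tilde\psi(N_{t-1}(U))+\lambda\Phi_t(q_t)\\
&=\mathbb E\left[\tilde\psi(N_{t-1}(U))+\frac{\lambda\,\mathbf 1\{U\le q_t\}}{N_{t-1}(U)+1}\right]\overset{(c)}=\mathbb E\,\psi(N_t(U)).
\end{aligned}$$
Step (a) uses (11) and the assumed cost bound. Step (b) uses the induction hypothesis for $\tilde\psi$ and the identity $\lambda x_t=\lambda\Phi_t(q_t)$. Step (c) is the equality case of (11), which applies by (10). ∎

The next lemma shows that (2) forces a bound on the costs.

**Lemma 2.** *If a procedure satisfies (2) under arbitrary dependence, then there are constants $\mu_t\in[0,1]$ such that*
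$$c_t(e)\le\alpha\gamma_t(1-\mu_t+\mu_te_t)\quad\text{for all }e\text{ and }t.$$
*If the procedure also contains e-LOND, then $\mu_t=1$ for all $t$.*

*Proof.* Fix $t$ and put $h=c_t/(\alpha\gamma_t)\ge0$. When $\mathcal H_0=\{t\}$, we have $\mathrm{FDR}(\mathcal R_t)=\mathbb E[c_t(E)]$. So (2) gives $\mathbb E[h(E)]\le1$ for every law of the sequence $E$ with $\mathbb E[E_t]\le1$.

Point masses show that $h(e)\le1$ whenever $e_t\le1$. If $e_t<1<e_t'$, the mixture of $e$ and $e'$ under which $E_t$ has mean 1 gives
$$\frac{h(e')-1}{e'_t-1}\le\frac{1-h(e)}{1-e_t}. \tag{12}$$
Let $\mu_t$ be the supremum of the positive part of the left side over all $e'$ with $e'_t>1$. Taking $e=0$ in (12) shows that $\mu_t\le1$.

We claim that $h(e)\le1+\mu_t(e_t-1)$ for every $e$. For $e_t>1$, this is the definition of $\mu_t$. For $e_t=1$, it is the point mass bound. For $e_t<1$, it follows from (12), whose right side is nonnegative.

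Now suppose that the procedure contains e-LOND, and inductively that $\mu_s=1$ for $s<t$. Let $e^*$ have $e^*_t=1/(\alpha\gamma_t)>1$ and all other entries zero. Then $c_s(e^*)=0$ for $s<t$, so almost surely nothing is rejected before time $t$. Since e-LOND rejects $H_t$, we get $c_t(e^*)=1$. Thus $h(e^*)=e_t^*$, which forces $\mu_t=1$. ∎

*Proof of Theorem 2.* Under (a), Lemma 2 shows that every cost is at most its score.

The same holds under (b). Fix a sequence of scores $x$ and a time $t$. Costs never exceed 1, so assume $x_t<1$. Choose any $\alpha'\in(x_t,1)$ and a discount sequence $(\gamma_i')$ with $\gamma'_t\ge x_t/\alpha'$. The deterministic e-values $e'_i=x_i/(\alpha'\gamma'_i)$ satisfy (1) with $\mathcal H_0=\{t\}$, and they produce the scores $x$. The FDR at time $t$ then equals the cost of the rule on $x$ at time $t$. By validity this cost is at most $\alpha'$, and we let $\alpha'\downarrow x_t$.

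In either case, fix $e$ and apply Lemma 1 with $D_t=\mathbf 1\{t\in\mathcal R_t\}$. ∎

### 6.3 Proof of Theorem 3

For the first assertion, take $\mu$ from Lemma 2 and apply Lemma 1 to the scores $\alpha\gamma_t(1-\mu_t+\mu_te_t)$.

For the second, suppose that $\mu\ne\mu'$, and let $t$ be the first index at which they differ. Set $e_s=1$ for $s<t$. The two procedures then share $q_1,\dots,q_{t-1}$ and $\Phi_t$. By (P1) and (P4), $\max_{s<t}q_s\le\alpha\sum_{s<t}\gamma_s$, where an empty maximum is 0. Hence
$$\Phi_t(1)\ge1-\max_{s<t}q_s\ge1-\alpha\sum_{s<t}\gamma_s>\alpha\gamma_t.$$
For $e_t$ near 1, both scores at time $t$ therefore lie in $(0,\Phi_t(1))$, where $q_t$ is strictly increasing in the score. Choose such an $e_t$ with $(\mu_t-\mu_t')(e_t-1)>0$. Then W-LOND$(\mu)$ has strictly more expected discoveries at time $t$ than W-LOND$(\mu')$. ∎

### 6.4 Proof of Theorem 4

Write $\mathcal R^\circ$ for the base algorithm, $y_t$ for its residual scores, and $\mathcal R$ for the new procedure.

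*Power.* Containment follows from (P3). By (P2) and (P3), $\mathcal R$ also contains W-LOND run on the scores $(y_t)$. This gives Theorem 1(iii) and (6) for residual scores.

Neither base algorithm rejects $H_1$ when $x_1<1$, while the new procedure then rejects it with probability $y_1$. This is positive for $x_1\in(\alpha\gamma_1,1)$ in the donation case, and for $x_1\in(\rho_1,1)$ in the closed case.

*Reduction of the error bound.* Put $\bar y_i=y_i\mathbf 1\{i\notin\mathcal R_i^\circ\}$ and $F=\sup_t\mathrm{FDP}(\mathcal R_t^\circ)$. Both are functions of the e-values alone. Separating the base discoveries from the additional ones, and arguing as in (4), gives
$$\sup_t\mathrm{FDP}(\mathcal R_t)\le1\wedge\Bigg(F+\sum_{i\in\mathcal H_0:\ i\notin\mathcal R_i^\circ}\frac{\mathbf 1\{i\in\mathcal R_i\}}{|\mathcal R_{i-1}|+1}\Bigg).$$
Given the e-values, the $i$th summand has expectation at most $\bar y_i$ by (P1). By Jensen's inequality, it suffices to find $G$ with $\mathbb E[G]\le1$ and
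$$1\wedge\Big(F+\sum_{i\in\mathcal H_0}\bar y_i\Big)\le\alpha G. \tag{13}$$

*Donation e-LOND.* Take
$$G=\sum_{i\in\mathcal H_0}\gamma_iE_i+\sum_{i\notin\mathcal H_0}\gamma_i,$$
which has mean at most 1. If the base algorithm never rejects a null, (13) follows from $\bar y_i\le x_i$.

Otherwise, let $t$ be any time at which it rejects a null, and put $r=|\mathcal R_t^\circ|$. In (8), the $i$th summand is at most $\alpha\gamma_i$ for a non-null, at most $x_i-1/r$ for a rejected null, and equal to $x_i-\bar y_i$ for an unrejected null. Rearranging (8) gives
$$\mathrm{FDP}(\mathcal R_t^\circ)+\sum_{i\in\mathcal H_0\cap[t]}\bar y_i\le\sum_{i\in\mathcal H_0\cap[t]}x_i+\alpha\sum_{i\notin\mathcal H_0}\gamma_i.$$
Add the inequalities $\bar y_i\le x_i$ for all null $i>t$. The FDP increases only when a null is rejected, so taking the supremum over such $t$ proves (13).

*Closed e-LOND.* Take
$$G=\sum_{i\in\mathcal H_0}\gamma_{|\mathcal H_0\cap[i]|}E_i,$$
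which also has mean at most 1. For every set $S$, the quantity $E_{S\cap[t]}$ is nondecreasing in $t$. Hence (7) and induction give $\mathrm{FDP}_S(\mathcal R_t^\circ)\le\alpha E_{S\cap[t]}$ for all $t$.

Fix a finite $T\le n$, and let $J_0=\{i\in\mathcal H_0\cap[T]:\bar y_i=0\}$. This set contains every null in $\mathcal R_T^\circ$, so
$$\max_{t\le T}\mathrm{FDP}(\mathcal R_t^\circ)\le\alpha E_{J_0}. \tag{14}$$

Insert the remaining elements of $\mathcal H_0\cap[T]$ into $J_0$ one at a time. Suppose that $i$ is inserted into the current set $J$ and receives rank $r\le i$. Earlier elements keep their weights. Each later element moves from some rank $s\ge r$ to rank $s+1\le n$, so its weight is multiplied by at least $1-\rho_r$. Therefore
$$\alpha E_{J\cup\{i\}}\ge(1-\rho_r)\,\alpha E_J+\alpha\gamma_rE_i\overset{(a)}\ge(1\wedge\alpha E_J)-\rho_r+\alpha\gamma_rE_i\overset{(b)}\ge(1\wedge\alpha E_J)+\bar y_i.$$
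Step (a) uses $0\le\rho_r\le1$. Step (b) uses the definition of $y_i^{\mathrm{cl}}$ and the fact that $\bar y_i>0$.

Iterating over all insertions yields
$$\alpha G\ge\alpha E_{\mathcal H_0\cap[T]}\ge1\wedge\Big(\alpha E_{J_0}+\sum_{i\in\mathcal H_0\cap[T]}\bar y_i\Big).$$
Combine this with (14) and let $T\uparrow n$ to obtain (13). ∎

## 7 Conclusion

Among improvements of e-LOND that keep its error bound, and among valid score rules, the largest expected number of discoveries is $q_1+\dots+q_t$. One online algorithm attains this value on every sequence and at every time. The same algorithm strictly improves closed and donation e-LOND by spending evidence that they leave unused.

Two limitations matter in use. First, as for U-LOND with a common seed, the e-values must be independent of $U$. The investigator may stop on the basis of the decisions, but our guarantees do not cover later experiments that are designed in response to them. Second, the optimality concerns the expected count and its nondecreasing convex transforms, and does not extend to the probability of making at least one discovery. On the streams of Section 4, that probability is at most $2/\ell_k$ for W-LOND by (9), and exceeds $0.63$ for U-LOND with independent seeds. We leave the optimal procedures for concave objectives as an open problem.

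## Appendix A: The power of W-LOND is sharp on sparse streams

We now consider competitors that contain e-LOND and are only required to have FDR at most $\alpha$, for one fixed $\alpha$ and $(\gamma_t)$. Theorem 2 has no exact analog in this class.

**Proposition 1.** *Let $n=3$, $\gamma_t=1/3$ and $\alpha\le3/8$. There are two procedures that contain e-LOND and control the FDR at level $\alpha$ under arbitrary dependence, such that no procedure with this FDR control is at least as powerful as both.*

*Proof.* For $j\in\{2,3\}$, run e-LOND but double $\gamma_j$ if $H_1$ is rejected. This procedure contains e-LOND. If $H_1$ is non-null, (4) bounds its FDP by $x_2+x_3+x_j$ with the non-null terms omitted, which has mean at most $\alpha$. If $H_1$ is null, the FDP is at most $\sum_{i\in\mathcal H_0}x_i$: this follows from $x_1\ge1$ when $H_1$ is rejected, and from (4) otherwise. So both procedures control the FDR.

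A procedure at least as powerful as both must reject $H_1$ and $H_2$ almost surely on the scores $(1,1/4,0)$. It must also have $\mathbb E_e|\mathcal R_3|\ge2$ on the scores $(1,0,1/4)$.

Let $\mathcal H_0=\{2,3\}$. Give each of these two sequences probability $4\alpha/3$, and give the remaining probability to the zero sequence. This law satisfies (1). At time 3, the FDP is at least $1/2$ on the first sequence. On the second it is at least $(|\mathcal R_3|-1)/3$, whose mean is at least $1/3$. The FDR is therefore at least $10\alpha/9>\alpha$. ∎

Reallocating weight in this way gives no asymptotic advantage when a fixed list of scores is scattered over a long stream of zeros. For $z\in[0,\infty)^k$, let $W(z)=q_1+\dots+q_k$ be computed by (5) from the scores $z$.

**Theorem 5.** *Let $k\le n<\infty$ and $\gamma_t=1/n$. Suppose that $\mathcal R$ contains e-LOND and has $\mathrm{FDR}(\mathcal R_n)\le\alpha$ under arbitrary dependence. Fix $z\in[0,\infty)^k$. Let $a_1<\dots<a_k$ be a uniformly random $k$-subset of $[n]$, and put score $z_j$ at $a_j$ and score zero elsewhere. Then*
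$$\mathbb E\,\big|\mathcal R_n\cap\{a_1,\dots,a_k\}\big|\le W(z_1+\varepsilon,\dots,z_k+\varepsilon),\qquad\varepsilon=\sqrt{\frac{8k^3}{(1-\alpha)n}}.$$
*As $n\to\infty$, the right side tends to $W(z)$, which is the value attained by W-LOND.*

*Proof.* Let $D_j$ indicate that $H_{a_j}$ is rejected, and let $K_j=D_1+\dots+D_j$. By Lemma 1, the inequality follows once we show that
$$\mathbb E\left[\frac{D_j}{K_{j-1}+1}\right]\le z_j+\varepsilon\quad\text{for every }j. \tag{15}$$
Fix $j$. We may assume $z_j\le1$.

Condition on $A=\{a_1,\dots,a_{j-1}\}$, and let $c(A)\le1$ be the conditional expectation of $D_j/(K_{j-1}+1)$. Put $m=n-a_{j-1}\ge1$, where $a_0=0$. Given $A$, the remaining positions form a uniformly random $(k-j+1)$-subset of the last $m$ indices. Hence $\pi_i=\mathbb P(a_j=i\mid A)\le k/m$. Define
$$p=\frac{\alpha(1-\alpha)m}{kn},\qquad v_i=\frac{p\,\pi_i\,nz_j}{\alpha}\le1.$$

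We construct a law with $\mathcal H_0=[n]\setminus A$. For each $i\notin A$, it includes two sequences.

- With probability $p\pi_i$, the scores are $z_1,\dots,z_{j-1}$ on $A$, $z_j$ at $i$, and zero elsewhere.
- With probability $(\alpha/n)(1-v_i)$, the score is 1 at $i$ and zero elsewhere.

These probabilities sum to at most $p+\alpha\le1$, and the remainder goes to the zero sequence. Each null e-value has mean $v_i+(1-v_i)=1$, so (1) holds.

On a sequence of the first type, the decisions up to time $i$ have the same law as in the original experiment given $A$ and $a_j=i$. There are thus exactly $K_{j-1}$ true discoveries and at least $D_j$ false ones. The FDP is at least $D_j/(K_{j-1}+1)$, so these sequences contribute at least $p\,c(A)$ to the FDR.

For each $i\in[n]$, let $Q_i$ be the final discovery set on the sequence whose only nonzero score is a 1 at $i$. Its law does not depend on $A$, and $i\in Q_i$ almost surely because $\mathcal R$ contains e-LOND. With expectation over the seed, put
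$$g_i(A)=\mathbb E\left[\frac{|Q_i\cap A|}{|Q_i|}\right],\qquad\Delta(A)=\frac1n\Big(|A|+\sum_{i=1}^ng_i(A)\Big).$$
Sequences of the second type contribute
$$\frac\alpha n\sum_{i\notin A}(1-v_i)\big(1-g_i(A)\big)\ge\alpha-pz_j-\alpha\Delta(A).$$
The two contributions total at most $\alpha$. Therefore
$$c(A)\le z_j+\frac{\alpha\Delta(A)}p=z_j+\frac{kn\,\Delta(A)}{(1-\alpha)m}.$$

Now average over $A$. Every index belongs to $A$ with probability at most $k/n$. It follows that $\mathbb E\,\Delta(A)\le2k/n$, and that $\mathbb P(m<\eta n)\le k\eta$ for every $\eta>0$. Using $c(A)\le1$ on the event $m<\eta n$, we obtain
$$\mathbb E\,c(A)\le z_j+k\eta+\frac{2k^2}{(1-\alpha)\eta n}.$$
The choice $\eta=\sqrt{2k/((1-\alpha)n)}$ gives (15).

Finally, $W$ is continuous. For two score sequences $x$ and $x'$, we have $|\Phi_t-\Phi_t'|\le\sum_{s<t}|q_s-q_s'|$ on $[0,1]$. Both functions have slope at least $1/t$, so
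$$|q_t-q_t'|\le t\Big(|x_t-x_t'|+\sum_{s<t}|q_s-q_s'|\Big),$$
and continuity follows by induction. W-LOND attains $W(z)$ by (P3). ∎

In particular, take $z_j=1/k$ for all $j$. By (6) and (9), for every $m\ge1$,
$$\frac{k+1}{2\ell_k}\le W(z)\le\frac{k+2m-1}{2\ell_m}.$$
Choosing $m=\lceil k/\log k\rceil$ gives $W(z)=(1+o(1))\,k/(2\log k)$ as $k\to\infty$. Thus, as a guarantee over all discount sequences, the bound $w_k$ in (6) has the best possible order and leading constant among all FDR-controlling procedures that contain e-LOND.
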